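\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{Approximate Information States for Worst-Case Control of Linear Systems: Horizon-Independent Loss and Optimal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the loss incurred when a partially observed system with set-valued disturbances is controlled through an approximate information state, under the maximum instantaneous cost criterion. The bound of Dave, Venkatesh, and Malikopoulos adds up prediction errors over the horizon. We first show that, in their general model, this bound can be halved and cannot be reduced further. Our main result removes the accumulation for linear systems that are uniformly observable, are stabilizable through the disturbance input, and have convex disturbance sets containing a ball, unconstrained actions, and Lipschitz costs of linear growth. Suppose that a recursively updated state predicts worst-case costs within $\epsilon$, and observation sets within a small $\delta$ over the horizon extended by the observability index. Then it loses at most $\epsilon+K\delta(1+V)$, where $V$ is the optimal value and $K$ depends on neither the horizon nor the encoder. For the same systems, with fixed constants, bounded optimal cost, and state dimension $n\geq2$, we show that $O\big((\eta^{-1}\log\eta^{-1})^{(n-1)/(n+1)}\big)$ bits of state suffice for a loss of $\eta$ over any horizon. A matching lower bound holds for time-varying systems with nonconvex costs.
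\end{abstract}

\section{Introduction}

A controller that must give guarantees against every admissible disturbance, and that sees only noisy measurements, may need its whole history to act optimally. The set of states compatible with that history is a sufficient summary \cite{BR}, but this set is usually too complicated to store. In practice the history is compressed, by quantization or by a learned encoder, and a dynamic program (DP) is solved on the compressed variable. One then needs to know how much performance has been lost, and how large the compressed variable must be.

Dave, Venkatesh, and Malikopoulos \cite{DVM} addressed the first question through \textit{approximate information states}. Suppose that, at each time $t$, the compressed variable predicts the worst-case cost within $\epsilon_t$ and the set of its own next values within Hausdorff distance $\delta_t$. Their main result \cite[Theorems 3--4]{DVM} bounds the loss from time $t$ to the horizon $T$ by $2\alpha_t$, where
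\begin{equation}\label{eq:alpha}
\alpha_t=\max\{\epsilon_t,\ \alpha_{t+1}+L_{t+1}\delta_t\},\qquad \alpha_{T+1}=L_{T+1}=0,
\end{equation}
and $L_t$ is a Lipschitz constant of the approximate value function. Thus $\alpha_0\geq\sum_{t<T}L_{t+1}\delta_t$, and the guarantee deteriorates as the horizon grows. The constants $L_t$ also depend on the regularity of the encoder. The trade-off between tractability and accuracy is left open in \cite[Section VI]{DVM}.

In this paper, we show that the sum over time is unavoidable in general, but that it disappears for a broad class of linear systems with convex uncertainty. The DP is the one in \cite{DVM}, the plant may be unstable, the cost is undiscounted, and the encoder may be discontinuous. For this class we also determine, up to a constant factor, the number of bits needed in the worst case to reach a prescribed loss.

\subsection{Related Work}

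\textit{1) Approximate information states:} The notion was developed for stochastic systems by Subramanian et al.\ \cite{SSSM}, and it has recently been applied to certainty equivalent policies \cite{BMNO}. The non-stochastic theory has been extended to additive costs \cite{DVMadd} and to an infinite horizon \cite{DFVM}, where the errors are summable because of discounting. For discounted stochastic problems, finite windows are nearly optimal under filter stability \cite{KY}, and upper and lower bounds on the loss of finite-state controllers are given in \cite{KES}.

\textit{2) Symbolic control:} A strategy designed on a model that over-approximates the plant keeps its guarantee on the plant \cite{MR,RR}. Output-feedback abstractions are studied in \cite{MOS}. Approximation errors that are uniform in time are available under incremental stability \cite{GPT}. Liu \cite{Liu} instead places an abstraction between the plant and a slightly more disturbed plant, under state feedback. Our Theorem \ref{thm:consistent} follows this idea. Lower bounds on the size of abstractions of autonomous systems appear in \cite{DG}.

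\textit{3) Set-membership estimation and control:} Shamma and Tu \cite{ST} established a separation structure for optimal disturbance rejection based on set-valued observers. Such observers need not forget their initial condition, and errors made in simplifying them can accumulate; see \cite{CWZ}. Our analysis assumes no forgetting property.

\subsection{Contributions and Organization}

Our contributions are: (1) the bound $\alpha_t$ in place of $2\alpha_t$ in the general model of \cite{DVM}, with a proof that it is optimal (Theorem \ref{thm:general}); (2) for the linear systems in Assumptions \ref{as:sets}--\ref{as:cost}, a consistency condition on a compression that yields a horizon-independent bound (Theorem \ref{thm:consistent}); (3) our main result, that the bound $\epsilon+K\delta(1+V)$ holds on these systems for \textit{every} recursive compression with cost error $\epsilon$ and small observation error $\delta$ (Theorem \ref{thm:main}); and (4) matching upper and lower bounds on the worst-case size of a nearly optimal recursive compression for these systems (Theorems \ref{thm:upper}--\ref{thm:lower}).

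The first result is a short consequence of the over-approximation principle in \cite{MR,RR}. We include it because it shows that any further improvement requires structure. The other proofs use several known tools: auxiliary feedback as in tube-based control \cite{MSR}, the scaling of sets familiar from invariance theory \cite{Bla}, the cancellation law for convex sets \cite{Rad}, and results on the approximation of convex bodies \cite{John,Bro,Dud}. To our knowledge, Theorems \ref{thm:main}--\ref{thm:lower} are new.

Section \ref{sec:model} describes the model. Section \ref{sec:dp} recalls the DPs and treats general systems. Section \ref{sec:main} proves the horizon-independent bound, Section \ref{sec:size} gives the trade-off between size and loss, and Section \ref{sec:conc} concludes. The proofs for Section \ref{sec:size} are in the appendices.

\section{Modeling Framework}\label{sec:model}

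\subsection{Preliminaries}

\textbf{1) Uncertain Variables:} Following \cite{Nair,DVM}, we write $[[X]]$ for the set of possible values of an uncertain variable $X$, and $[[X|y]]$ for the values that remain possible given $Y=y$. Variables are independent if their joint range is the product of their ranges.

\textbf{2) Convex Sets:} Norms are Euclidean or induced, $\B$ is the closed unit ball of the relevant space, and $\mathcal H$ is the Hausdorff distance. A convex set $\mathcal A$ satisfies $\lambda\mathcal A+\theta\mathcal A=(\lambda+\theta)\mathcal A$ for $\lambda,\theta\geq0$. The \textit{cancellation law} \cite{Rad} states that, if $\mathcal A'$ is closed and convex and $\mathcal Z$ is nonempty and bounded, then
\begin{equation}\label{eq:cancel}
\mathcal A+\mathcal Z\subseteq\mathcal A'+\mathcal Z\quad\Longrightarrow\quad\mathcal A\subseteq\mathcal A'.
\end{equation}

\textbf{3) Notation:} We write $x_{s:t}=(x_s,\dots,x_t)$. Hats mark quantities associated with a compression. Logarithms are to base two.

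\subsection{Problem Formulation}

In the input-output model of \cite{DVM}, an agent selects actions $U_t$ and the system receives independent disturbances $W_t$. The observations are $Y_0=h_0(W_0)$ and $Y_{t+1}=h_{t+1}(W_{0:t},U_{0:t})$, and the cost $C_t\geq0$ is a function of $(W_{0:t},U_{0:t})$. The memory is $M_t=(Y_{0:t},U_{0:t-1})$. We call $m_t$ \textit{feasible}, and write $m_t\in[[M_t]]$, if some actions and disturbances generate it. A strategy $\boldsymbol g$ selects $U_t=g_t(M_t)$.

\begin{problem}\label{prob}
Minimize $\mathcal J(\boldsymbol g):=\max_{t=0,\dots,T}\sup_{w_{0:t}}C_t$ over all strategies. The infimum is denoted by $\mathcal J^*$.
\end{problem}

Section \ref{sec:dp} concerns this general model. In Sections \ref{sec:main} and \ref{sec:size}, we consider linear systems
\begin{equation}\label{eq:lin}
X_{t+1}=A_tX_t+B_tU_t+G_tW_t,\qquad Y_{t+1}=F_{t+1}X_{t+1}+N_{t+1},\qquad C_t=d_t(X_t,U_t),
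\end{equation}
with $X_t\in\R^n$, $Y_t\in\R^p$, and unconstrained $U_t\in\R^q$. The variables $X_0\in\mathcal X_0$, $W_t\in\mathcal W_t$, and $N_t\in\mathcal N_t$ are independent and together form the disturbances. Measurements start at time $1$, so there is a single initial memory $m_0$. The dynamics and measurements are also defined after time $T$. We impose the following assumptions, for a constant $b\geq1$ and an integer $\ell\geq1$.

\begin{assumption}\label{as:sets}
The matrices $A_t,B_t,G_t,F_t$ have norms at most $b$. The sets $\mathcal X_0,\mathcal W_t,\mathcal N_t$ are nonempty, compact, convex, and contained in $b\B$. The sets $\mathcal W_t$ and $\mathcal N_t$ contain $b^{-1}\B$.
\end{assumption}

\begin{assumption}\label{as:sys}
(a) For each $t\geq1$, the matrix $O_t$ with block rows $F_t,\ F_{t+1}A_t,\dots,F_{t+\ell-1}A_{t+\ell-2}\cdots A_t$ satisfies $\|x\|\leq b\|O_tx\|$ for all $x$. (b) There are matrices $K_t$ with $\|K_t\|\leq b$ such that, for all $\tau<t$, every solution of
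\begin{equation}\label{eq:xi}
\xi_{s+1}=(A_s+G_sK_s)\xi_s+r_s,\qquad\xi_\tau=0,
\end{equation}
satisfies $\|\xi_t\|\leq b\max_{\tau\leq s<t}\|r_s\|$.
\end{assumption}

For a time-invariant plant, Assumption \ref{as:sys} holds with $\ell=n$ and some $b$ whenever $(A,F)$ is observable and $(A,G)$ is stabilizable.

\begin{assumption}\label{as:cost}
For $t\leq T$ and all arguments,
\[
|d_t(x,u)-d_t(x',u')|\leq b\big(\|x-x'\|+\|u-u'\|\big),\qquad \|x\|+\|u\|\leq b\big(1+d_t(x,u)\big).
\]
\end{assumption}

The costs need not be convex. Any norm of $(x,u)$ satisfies Assumption \ref{as:cost} for some $b$. We call a system \eqref{eq:lin} that satisfies Assumptions \ref{as:sets}--\ref{as:cost} a \textit{$(b,\ell)$-regular linear system}.

\section{Dynamic Programs and the General Bound}\label{sec:dp}

In this section, we recall the two DPs of \cite{DVM} and determine the best bound available under the hypotheses used there. Let $e_t(m_t,u_t):=\sup[[C_t|m_t,u_t]]$. The memory-based DP is
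\[
V_t(m_t):=\inf_{u_t}\max\Big\{e_t(m_t,u_t),\ \sup_{m_{t+1}\in[[M_{t+1}|m_t,u_t]]}V_{t+1}(m_{t+1})\Big\},\qquad V_{T+1}:=0.
\]
Here $V_t(m_t)$ is the infimum, over strategies, of the worst-case cost from $m_t$ onward, and $\mathcal J^*=\sup_{m_0}V_0(m_0)$.

A \textit{compression} is any sequence of maps $\hat\sigma_t$ on $[[M_t]]$, and $\hat\Pi_t:=\hat\sigma_t(M_t)$. A range conditioned on $(\hat\pi_t,u_t)$ is the union of the ranges conditioned on $(m_t,u_t)$ over all feasible $m_t$ with $\hat\sigma_t(m_t)=\hat\pi_t$. With $\hat e_t(\hat\pi_t,u_t):=\sup[[C_t|\hat\pi_t,u_t]]$, the approximate DP is
\begin{equation}\label{eq:adp}
\hat V_t(\hat\pi_t):=\inf_{u_t}\max\Big\{\hat e_t(\hat\pi_t,u_t),\ \sup_{\hat\pi_{t+1}\in[[\hat\Pi_{t+1}|\hat\pi_t,u_t]]}\hat V_{t+1}(\hat\pi_{t+1})\Big\},\qquad\hat V_{T+1}:=0,
\end{equation}
with values in $[0,\infty]$. The \textit{approximate strategy} applies a minimizer in \eqref{eq:adp} at $\hat\pi_t=\hat\sigma_t(m_t)$. We denote its worst-case cost from $m_t$ onward by $\Lambda_t(m_t)$.

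\begin{lemma}\label{lem:sound}
Every compression satisfies $V_t(m_t)\leq\Lambda_t(m_t)\leq\hat V_t(\hat\sigma_t(m_t))$ for all $t\leq T$ and $m_t\in[[M_t]]$.
\end{lemma}

\begin{proof}
The first inequality is optimality of $V_t$. We prove the second by backward induction, starting from $\Lambda_{T+1}=0$. Let $\hat\pi_t=\hat\sigma_t(m_t)$ and let $u_t$ be the selected action. Then $\Lambda_t(m_t)$ is the larger of $e_t(m_t,u_t)$ and the supremum of $\Lambda_{t+1}$ over $[[M_{t+1}|m_t,u_t]]$. We have $e_t(m_t,u_t)\leq\hat e_t(\hat\pi_t,u_t)$ and $[[\hat\Pi_{t+1}|m_t,u_t]]\subseteq[[\hat\Pi_{t+1}|\hat\pi_t,u_t]]$. By the induction hypothesis, each term is at most the corresponding term of \eqref{eq:adp}.
\end{proof}

\begin{remark}\label{rem:tol}
If minimizers do not exist, fix $\iota>0$ and use actions within $\iota/(T+1)$ of the infimum. The same induction gives $\Lambda_t\leq\hat V_t\circ\hat\sigma_t+\iota$. None of our bounds on $\hat V_t$ requires minimizers.
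\end{remark}

The following conditions are from \cite[Definition 2 and Subsection IV-B]{DVM}. Each is required for all feasible memories and all actions, and \eqref{eq:C2} refers to a metric on the values of the compression:
\begin{align}
\hat e_t(\hat\sigma_t(m_t),u_t)&\leq e_t(m_t,u_t)+\epsilon_t,\label{eq:C1}\\
\mathcal H\big([[\hat\Pi_{t+1}|m_t,u_t]],\ [[\hat\Pi_{t+1}|\hat\sigma_t(m_t),u_t]]\big)&\leq\delta_t,\label{eq:C2}\\
\hat\sigma_{t+1}(m_t,u_t,y_{t+1})&=\hat f_t(\hat\sigma_t(m_t),u_t,y_{t+1}),\label{eq:C3}\\
\mathcal H\big([[Y_{t+1}|m_t,u_t]],\ [[Y_{t+1}|\hat\sigma_t(m_t),u_t]]\big)&\leq\delta_t^{\rm ob}.\label{eq:C4}
\end{align}
An approximate information state in \cite{DVM} satisfies \eqref{eq:C1} and either \eqref{eq:C2} or the pair \eqref{eq:C3}--\eqref{eq:C4}, together with Lipschitz-type conditions on the encoder. The second form is the one used there for learning. We call a compression \textit{recursive} if \eqref{eq:C3} holds for some functions $\hat f_t$, with no continuity requirement.

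\begin{theorem}\label{thm:general}
(a) Suppose that \eqref{eq:C1}--\eqref{eq:C2} hold and that $\hat V_t$ is $L_t$-Lipschitz for $1\leq t\leq T$. Then, with $\alpha_t$ from \eqref{eq:alpha},
\[
V_t(m_t)\leq\Lambda_t(m_t)\leq\hat V_t(\hat\sigma_t(m_t))\leq V_t(m_t)+\alpha_t .
\]
(b) For any $T$ and any $\epsilon_t,\delta_t\geq0$ and $L_1,\dots,L_T>0$, there are a finite system and a recursive compression satisfying these hypotheses for which every strategy of the form $U_t=\hat g_t(\hat\Pi_t)$ has cost at least $\mathcal J^*+\alpha_0$.
\end{theorem}

\begin{proof}
(a) By Lemma \ref{lem:sound}, only the last inequality remains, and it is proved as in \cite[Theorem 3]{DVM}. Assume it at time $t+1$. By \eqref{eq:C2}, the supremum in \eqref{eq:adp} is at most $L_{t+1}\delta_t$ plus the supremum of $\hat V_{t+1}$ over $[[\hat\Pi_{t+1}|m_t,u_t]]$. The latter exceeds the supremum of $V_{t+1}$ over $[[M_{t+1}|m_t,u_t]]$ by at most $\alpha_{t+1}$. Together with \eqref{eq:C1}, this gives the inequality at time $t$.

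(b) Put $a_s=L_{s+1}\delta_s$. By \eqref{eq:alpha}, $\alpha_0=\epsilon_\tau+\sum_{s<\tau}a_s$ for some $\tau\leq T$. Let $Y_0$ be a bit chosen by the disturbance, let the actions be bits, and put $\chi=|U_0-Y_0|$. Let $Y_{s+1}=\chi W'_s$, where the $W'_s$ are further independent disturbance bits. Define $\hat\Pi_t=\sum_{s<t}a_sY_{s+1}$, with metric $|z-z'|/L_t$ for $1\leq t\leq T$, and let $\hat\Pi_{T+1}$ be constant. The only nonzero cost is $C_\tau=\hat\Pi_\tau+\chi\epsilon_\tau$.

Every value of $\hat\Pi_t$ can occur with $\chi=1$. Hence \eqref{eq:C1}--\eqref{eq:C2} hold, $\hat V_t(z)=z+\epsilon_\tau+\sum_{s=t}^{\tau-1}a_s$ for $t\leq\tau$, and $\hat V_t=0$ for $t>\tau$. These functions are $L_t$-Lipschitz. The choice $U_0=Y_0$ gives $\mathcal J^*=0$. Since $\hat\Pi_0=0$, a strategy based on the compression has $\chi=1$ for one value of $Y_0$, and its worst-case cost is $\alpha_0$.
\end{proof}

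All sets in part (b) are finite, so the Lipschitz and invertibility conditions of \cite{DVM} hold as well. They therefore cannot prevent the accumulation of errors.

\section{Horizon-Independent Bounds}\label{sec:main}

From now on, the system is $(b,\ell)$-regular. The DP \eqref{eq:adp} is conservative because, at every step, it lets the disturbance exchange the current memory for any other memory with the same compressed value. In Subsection \ref{sub:cons}, we bound the effect of all these exchanges at once, provided that they can be explained by small additional disturbances. In Subsection \ref{sub:pred}, we show that accurate prediction of observations forces such an explanation.

\subsection{Consistent Compressions}\label{sub:cons}

Given data $(u_{\tau:t-1},y_{\tau+1:t})$ and $\rho\geq0$, we call $x_{\tau:t}$ a \textit{$\rho$-trajectory} if, for $\tau\leq s<t$,
\begin{equation}\label{eq:traj}
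x_{s+1}-A_sx_s-B_su_s\in G_s\mathcal W_s+\rho\B,\qquad y_{s+1}-F_{s+1}x_{s+1}\in\mathcal N_{s+1}+\rho\B .
\end{equation}
The conditional range $P(m_t):=[[X_t|m_t]]$ is the set of endpoints of the $0$-trajectories for the data in $m_t$ that start in $\mathcal X_0$. It is compact and convex. By independence, an extension of $m_\tau$ is feasible exactly when its new data admit a $0$-trajectory starting in $P(m_\tau)$. When $m_\tau$ and the subsequent data are understood, $\mathcal R^\rho_t$ denotes the set of endpoints at time $t$ of the $\rho$-trajectories starting in $P(m_\tau)$.

\begin{lemma}\label{lem:dilate}
Let $m_\tau$ be feasible, $v>V_\tau(m_\tau)$, and $\rho\geq0$. There are control laws $u_t=g'_t(y_{\tau+1:t})$, defined for all observation sequences, such that
\[
d_t(x,u_t)\leq v+5b^5\rho(1+v)\qquad\text{for all }\tau\leq t\leq T\text{ and }x\in\mathcal R^\rho_t .
\]
\end{lemma}

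\begin{proof}
Choose a strategy whose costs from $m_\tau$ onward are at most $v$. Write its laws as $g_t(y_{\tau+1:t})$, with value $0$ on sequences that cannot occur under it. Let $(x^\circ,u^\circ,y^\circ)$ be its closed-loop run from a fixed point of $P(m_\tau)$ with all later disturbances equal to zero. Put $\theta=2b^3\rho$, and define $g'$ by
\[
\bar y_s=\frac{y_s+\theta y_s^\circ}{1+\theta},\qquad\bar u_t=g_t(\bar y_{\tau+1:t}),\qquad u_t=(1+\theta)\bar u_t-\theta u_t^\circ .
\]
Consider a $\rho$-trajectory from $P(m_\tau)$ under these actions. Write $x_{s+1}=A_sx_s+B_su_s+G_sw_s+r_s$ and $y_s=F_sx_s+\nu_s+r'_s$, where $w_s\in\mathcal W_s$, $\nu_s\in\mathcal N_s$, and $\|r_s\|,\|r_s'\|\leq\rho$. Let $\xi$ solve \eqref{eq:xi}, so that $\|\xi_s\|\leq b\rho$, and put $\bar x_s=(x_s-\xi_s+\theta x_s^\circ)/(1+\theta)$. Then
\[
\bar x_{s+1}=A_s\bar x_s+B_s\bar u_s+G_s\frac{w_s-K_s\xi_s}{1+\theta},\qquad
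\bar y_s=F_s\bar x_s+\frac{\nu_s+r_s'+F_s\xi_s}{1+\theta}.
\]
Both $K_s\xi_s$ and $r'_s+F_s\xi_s$ have norm at most $2b^2\rho=\theta/b$. By Assumption \ref{as:sets}, the two fractions lie in $\mathcal W_s$ and $\mathcal N_s$, respectively. Moreover, $\bar x_\tau\in P(m_\tau)$ by convexity. Thus $(\bar x,\bar u,\bar y)$ is a run of the true system under $g$, and $d_t(\bar x_t,\bar u_t)\leq v$.

By Assumption \ref{as:cost}, both $\|\bar x_t\|+\|\bar u_t\|$ and $\|x_t^\circ\|+\|u_t^\circ\|$ are at most $b(1+v)$. Since $x_t-\bar x_t=\xi_t+\theta(\bar x_t-x_t^\circ)$ and $u_t-\bar u_t=\theta(\bar u_t-u_t^\circ)$, we obtain
\[
d_t(x_t,u_t)\leq v+b\big(b\rho+2\theta b(1+v)\big)\leq v+5b^5\rho(1+v).\qedhere
\]
\end{proof}

\begin{definition}\label{def:cons}
A \textit{spliced path} from $m_\tau$ to a time $t\leq T$ consists of values $\hat\pi_{\tau:t}$, actions $u_{\tau:t}$, and observations $y_{\tau+1:t}$ with the following properties. First, $\hat\pi_\tau=\hat\sigma_\tau(m_\tau)$. Second, for each $\tau\leq s<t$, there is a feasible memory $(m'_s,u_s,y_{s+1})$, called a \textit{witness}, with
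\[
\hat\sigma_s(m'_s)=\hat\pi_s,\qquad\hat\sigma_{s+1}(m'_s,u_s,y_{s+1})=\hat\pi_{s+1}.
\]
Witnesses at different times may be unrelated. A compression is \textit{$(\epsilon,\rho)$-consistent at $m_\tau$ for the level $c$} if every such path satisfies
\begin{equation}\label{eq:cons}
\Big(d_s(x,u_s)\leq c\ \text{ for all }\tau\leq s\leq t\text{ and }x\in\mathcal R_s^\rho\Big)\quad\Longrightarrow\quad\hat e_t(\hat\pi_t,u_t)\leq c+\epsilon,
\end{equation}
where $\mathcal R^\rho_s$ is formed from the data of the path.
\end{definition}

\begin{theorem}\label{thm:consistent}
Consider a $(b,\ell)$-regular linear system. Let $v>V_\tau(m_\tau)$ and $c=v+5b^5\rho(1+v)$. If a compression is $(\epsilon,\rho)$-consistent at $m_\tau$ for the level $c$, then $\hat V_\tau(\hat\sigma_\tau(m_\tau))\leq c+\epsilon$.
\end{theorem}

\begin{proof}
Consider the spliced paths whose actions follow the laws $g'$ of Lemma \ref{lem:dilate}. By that lemma and \eqref{eq:cons}, each of them has $\hat e_t(\hat\pi_t,u_t)\leq c+\epsilon$. We show by backward induction that each also has $\hat V_t(\hat\pi_t)\leq c+\epsilon$. For $t=T$, this follows from \eqref{eq:adp}. For $t<T$, every $\hat\pi_{t+1}\in[[\hat\Pi_{t+1}|\hat\pi_t,u_t]]$ has a witness. Appending $\hat\pi_{t+1}$, the last observation of this witness, and the next action of $g'$ gives a path of the same kind. Hence $\hat V_{t+1}(\hat\pi_{t+1})\leq c+\epsilon$, and using $u_t$ in \eqref{eq:adp} completes the induction. The case $t=\tau$ is the theorem.
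\end{proof}

\subsection{Loss of Recursive Approximate Information States}\label{sub:pred}

Condition \eqref{eq:C4} concerns only the next observation. The following lemma shows that it nevertheless determines the propagated conditional range, even if the encoder is discontinuous.

\begin{lemma}\label{lem:identify}
Suppose that \eqref{eq:C3}--\eqref{eq:C4} hold for $t\leq T+\ell-2$, with $\delta^{\rm ob}_t\leq\delta\leq1/b$. Then, with $\rho=\sqrt\ell\,b^3\delta$,
\begin{equation}\label{eq:close}
A_tP(m')\subseteq A_tP(m)+\rho\B\qquad\text{whenever }t<T,\ \ m,m'\in[[M_t]],\ \ \hat\sigma_t(m)=\hat\sigma_t(m').
\end{equation}
\end{lemma}

\begin{proof}
Apply the zero action for $\ell$ steps. Let $\mathcal Y(m)$ be the set of sequences $y_{t+1:t+\ell}$ that can then follow $m$. By linearity, $\mathcal Y(m)=O_{t+1}A_tP(m)+\mathcal Z$, where the nonempty compact set $\mathcal Z$ collects the future disturbances and does not depend on $m$.

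Take $y\in\mathcal Y(m')$, generated as $y_s=F_sx_s+\nu_s$, and put $\tilde y_s=F_sx_s+(1-b\delta)\nu_s$. By Assumption \ref{as:sets},
\begin{equation}\label{eq:room}
(1-b\delta)\nu_s+\delta\B\subseteq(1-b\delta)\mathcal N_s+b\delta\,\mathcal N_s=\mathcal N_s .
\end{equation}
Let $m_s$ and $m'_s$ be the extensions of $m$ and $m'$ by zero actions and $\tilde y_{t+1:s}$. Each $m'_s$ is feasible by \eqref{eq:room}. We show by induction that $m_s$ is feasible too. If $m_{s-1}$ is feasible, then \eqref{eq:C3} shows that $m_{s-1}$ and $m'_{s-1}$ have the same compressed value $\hat\pi$. Hence, by \eqref{eq:room} and \eqref{eq:C4},
\[
\tilde y_s+\delta\B\subseteq[[Y_s|m'_{s-1},0]]\subseteq[[Y_s|\hat\pi,0]]\subseteq[[Y_s|m_{s-1},0]]+\delta\B .
\]
The set $[[Y_s|m_{s-1},0]]$ is compact and convex, so it contains $\tilde y_s$ by \eqref{eq:cancel}. This completes the induction.

Thus $\tilde y\in\mathcal Y(m)$, and $\|y-\tilde y\|\leq\sqrt\ell\,b^2\delta$. We have shown that
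\[
O_{t+1}A_tP(m')+\mathcal Z\subseteq O_{t+1}A_tP(m)+\sqrt\ell\,b^2\delta\,\B+\mathcal Z .
\]
Cancelling $\mathcal Z$ by \eqref{eq:cancel} and applying Assumption \ref{as:sys}(a) gives \eqref{eq:close}.
\end{proof}

\begin{lemma}\label{lem:close}
If a compression satisfies \eqref{eq:close} for some $\rho$, and \eqref{eq:C1} with $\epsilon_t\leq\epsilon$ for $t\leq T$, then it is $(\epsilon,\rho)$-consistent at every feasible memory for every level.
\end{lemma}

\begin{proof}
Given a spliced path from $m_\tau$, put $\tilde m_\tau=m_\tau$ and let $\tilde m_{s+1}=(m'_s,u_s,y_{s+1})$ be its witnesses. Then $\hat\sigma_s(\tilde m_s)=\hat\pi_s$. We claim that $P(\tilde m_s)\subseteq\mathcal R^\rho_s$. This holds at $s=\tau$. Any $x^+\in P(\tilde m_{s+1})$ satisfies $y_{s+1}-F_{s+1}x^+\in\mathcal N_{s+1}$ and
\[
x^+\in A_sP(m'_s)+B_su_s+G_s\mathcal W_s\subseteq A_sP(\tilde m_s)+B_su_s+G_s\mathcal W_s+\rho\B,
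\]
where we used \eqref{eq:close}. The claim follows by induction. Under the premise of \eqref{eq:cons}, we get $e_t(\tilde m_t,u_t)\leq c$, and \eqref{eq:C1} gives the conclusion.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Consider a $(b,\ell)$-regular linear system. Suppose that a compression satisfies \eqref{eq:C1} with $\epsilon_t\leq\epsilon$ for $t\leq T$, and \eqref{eq:C3}--\eqref{eq:C4} with $\delta_t^{\rm ob}\leq\delta\leq1/b$ for $t\leq T+\ell-2$. Then, for all $t\leq T$ and $m_t\in[[M_t]]$,
\begin{equation}\label{eq:main}
V_t(m_t)\leq\Lambda_t(m_t)\leq\hat V_t(\hat\sigma_t(m_t))\leq V_t(m_t)+\epsilon+5\sqrt\ell\,b^8\,\delta\,\big(1+V_t(m_t)\big).
\end{equation}
\end{theorem}

\begin{proof}
Lemma \ref{lem:sound} gives the first two inequalities. By Lemmas \ref{lem:identify} and \ref{lem:close}, the compression is $(\epsilon,\sqrt\ell\,b^3\delta)$-consistent at $m_t$ for every level. Apply Theorem \ref{thm:consistent} and let $v$ decrease to $V_t(m_t)$.
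\end{proof}

\begin{remark}
Compared with \eqref{eq:alpha}, the bound \eqref{eq:main} replaces the sum of the prediction errors by their maximum. It involves no Lipschitz constant of the encoder, of the set-valued filter, or of a value function. It is a relative bound, and it is an absolute bound uniform in $T$ whenever the optimal value stays bounded. When $\ell>2$, it requires \eqref{eq:C3}--\eqref{eq:C4} for $\ell-2$ more steps than \cite{DVM} does.
\end{remark}

\subsection{Examples}\label{sub:ex}

\textit{1) Quantized conditional ranges:} Round each point of $P(m_t)$ to a grid of covering radius $\gamma$, as in \cite[Theorem 6]{DVM}. This compression need not be recursive. However, two memories with the same value have ranges within Hausdorff distance $2\gamma$, so Lemma \ref{lem:close} applies with $\epsilon=\rho=2b\gamma$. By Theorem \ref{thm:consistent}, the loss on a regular linear system is at most $12b^6\gamma(1+V_t(m_t))$. The Lipschitz continuity of the filter assumed in \cite{DVM} is not needed.

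\textit{2) A separation between the two bounds:} Let $X_0=0$, $X_{t+1}=X_t+U_t+W_t$, and $Y_t=X_t+N_t$, with $W_t,N_t\in[-1,1]$. Let $d_t$ be the distance from $(x,u)$ to $[-4,0]\times[-1,3]$. This system is $(7,1)$-regular. Its conditional range is an interval $[\underline x_t,\overline x_t]$ of length at most $2$, and the law $u_t=-1-\overline x_t$ shows that $\mathcal J^*=0$. Fix $0<\gamma\leq1/7$, and let $\hat\pi_t=(\underline x_t,\hat x_t)$ start from $(0,0)$ and evolve by
\[
\underline x_{t+1}=\max\{\underline x_t+u_t-1,\ y_{t+1}-1\},\qquad
\hat x_{t+1}=\max\big\{\min\{\hat x_t+u_t+1,\ y_{t+1}+1\},\ \underline x_{t+1}+\gamma\big\}.
\]
By induction, $\overline x_t\leq\hat x_t\leq\overline x_t+\gamma$. Hence Theorem \ref{thm:main} applies with $\epsilon=\delta=\gamma$, and the loss is $O(\gamma)$ uniformly in $T$.

For $t\geq1$ and $z\geq0$, the value $(z,z+\gamma)$ is shared by memories with ranges $\{z\}$ and $[z,z+\gamma]$. To obtain them, take $u_0=z-1$ or $u_0=z+\gamma-1$, all later actions equal to $-1$, and all observations equal to $z+1$. The largest possible values of $\underline x_{t+1}$ after these two memories differ by $\gamma$. In the maximum norm we therefore have $\delta_t\geq\gamma$. Also, $L_t\geq1$, because $\hat V_t(z,z+\gamma)\geq z$ for all $z\geq0$. Thus $\alpha_0\geq(T-1)\gamma$.

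\textit{3) Saturated actions:} Now restrict the preceding system to $u_t\geq-1$, which leaves $\mathcal J^*=0$. The observation $y_1=u_0+2$ leads to a value $(z,z+\gamma)$ with $z\geq0$. From such a value, the memory with range $[z,z+\gamma]$ and the observation $z+\gamma+u_t+2$ lead to $(z',z'+\gamma)$, where $z'=z+\gamma+u_t+1\geq z+\gamma$. Hence $\hat V_0\geq T\gamma$. The last inequality in \eqref{eq:main} therefore does not extend to arbitrary hard constraints on the actions.

\section{The Trade-off Between Size and Loss}\label{sec:size}

In this section, we ask how small a recursive compression can be if its loss in Problem \ref{prob} must not exceed $\eta$. Its \textit{size} is $|\hat\sigma|:=\max_{t\leq T}|[[\hat\Pi_t]]|$. This is the number of states at each stage of the DP \eqref{eq:adp}, and $\log|\hat\sigma|$ is the number of bits that the controller stores in addition to the time. We do not count the offline description of the encoder. For $n\geq2$, put
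\[
S_n(\eta):=\Big(\frac1\eta\log\frac1\eta\Big)^{\frac{n-1}{n+1}} .
\]

\begin{theorem}\label{thm:upper}
Fix $n\geq2$ and $p,q,b,\ell$. There are constants $\kappa,\eta_0>0$ with the following property. For every $0<\eta\leq\eta_0$, every horizon, and every $(b,\ell)$-regular linear system of these dimensions with $\mathcal J^*\leq b$, there is a recursive compression with $\log|\hat\sigma|\leq\kappa S_n(\eta)$ for which the DP \eqref{eq:adp} yields a strategy of cost at most $\mathcal J^*+\eta$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix $n\geq2$. There is a constant $\kappa'>0$ such that, for every sufficiently small $\eta>0$, there are a horizon and a $(30n,1)$-regular linear system, with $p=n+2$, $q=n+1$, and $\mathcal J^*=0$, for which the following holds. If a recursive compression admits any strategy $U_t=\hat g_t(\hat\Pi_t)$ of cost at most $\eta$, then $\log|\hat\sigma|\geq\kappa'S_n(\eta)$.
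\end{theorem}

The proofs are in Appendices B and C. The systems in Theorem \ref{thm:lower} depend on $\eta$ and have time-varying noise sets and time-varying, nonconvex costs.

\begin{remark}\label{rem:compare}
Storing a subset of a bounded grid of mesh $\eta$, as in \cite{DVM}, takes order $\eta^{-n}$ bits. Storing a convex set to accuracy $\eta$ takes order $\eta^{-(n-1)/2}$ bits \cite{Bro,Dud}. The exponent in $S_n$ is smaller than both, and it is below one in every dimension. Our compression stores a coarse description of a past set of states, chosen in hindsight, together with the recent data at high precision. Accurate prediction cannot reach this size. Appendix C also shows that \eqref{eq:C3}--\eqref{eq:C4} with error $\delta$ require order $\delta^{-(n-1)/2}$ bits on some regular systems.
\end{remark}

\section{Conclusion}\label{sec:conc}

We showed that the optimal loss bound for approximate information states in the general model of \cite{DVM} is $\alpha_t$. For regular linear systems, the same DP has a relative loss controlled by the largest one-step errors, whatever the horizon. For these systems, with $n\geq2$ and bounded optimal cost, we also found the worst-case order of the number of bits needed for a given loss. We have not determined whether fewer bits suffice for time-invariant systems or for convex costs, or whether observability can be weakened to detectability. Our size bounds do not address the time needed to construct the transition sets of the DP.

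\section*{Appendix A -- Preliminary Results}

\begin{lemma}\label{lem:blend}
There is a constant $D\geq1$, depending only on $b$ and $\ell$, with the following property. Let $k\geq\ell$ and $\gamma,\theta\in[0,1]$, and let $x$ and $x'$ be $\gamma$-trajectories on $\{t-k,\dots,t\}$ for the same data. Then these data admit a $(\gamma+\theta D/k)$-trajectory from $(1-\theta)x_{t-k}+\theta x'_{t-k}$ to $x_t$.
\end{lemma}

\begin{proof}
Put $z_s=x'_s-x_s$. By \eqref{eq:traj}, $\|z_{s+1}-A_sz_s\|\leq2(b^2+1)$ and $\|F_{s+1}z_{s+1}\|\leq2(b+1)$ for $t-k\leq s<t$. Let $t-k<s\leq t-\ell+1$. Each block of $O_sz_s$ differs from the corresponding $F_{s+i}z_{s+i}$ by at most $\ell-1$ terms of norm at most $2b^\ell(b^2+1)$. Assumption \ref{as:sys}(a) therefore bounds $\|z_s\|$ in terms of $b$ and $\ell$. Propagating forward for at most $\ell-1$ steps gives a constant $D$ with $\|z_s\|\leq D$ for all $t-k<s\leq t$.

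Now put $\lambda_s=\theta(t-s)/k$ and $\tilde x_s=(1-\lambda_s)x_s+\lambda_sx'_s$. The observation residuals of $\tilde x$ are convex combinations of those of $x$ and $x'$. Its state residual at step $s$ is a convex combination of theirs plus $(\lambda_{s+1}-\lambda_s)z_{s+1}$, which has norm at most $\theta D/k$. The sets in \eqref{eq:traj} are convex, so the claim follows.
\end{proof}

The next lemma uses two classical results. John's theorem \cite{John} states that every convex body $\mathcal S'\subset\R^n$ satisfies $o+E\B\subseteq\mathcal S'\subseteq o+nE\B$ for some point $o$ and invertible matrix $E$. Bronshtein's theorem \cite{Bro} states that, for $n\geq2$ and $0<\varepsilon<1$, the nonempty compact convex subsets of $\B$ have an $\varepsilon$-net in the Hausdorff distance with log-cardinality $O(\varepsilon^{-(n-1)/2})$, where the constant depends only on $n$.

\begin{lemma}\label{lem:code}
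Let $n\geq2$, $R\geq1$, and $\gamma,\theta\in(0,1)$. There is a finite family $\mathfrak K$ of compact convex sets with
\[
\log|\mathfrak K|=O\big(\theta^{-(n-1)/2}+\log(2R/\gamma)\big),
\]
where the constant depends only on $n$, such that every nonempty compact convex $\mathcal S\subseteq R\B$ has $\mathcal K\in\mathfrak K$ and $z\in\mathcal S$ with
\begin{equation}\label{eq:code}
\mathcal S\subseteq\mathcal K,\qquad(1-\theta)\mathcal K+\theta z\subseteq\mathcal S+2\gamma\B .
\end{equation}
\end{lemma}

\begin{proof}
Apply John's theorem to $\mathcal S'=\mathcal S+\gamma\B$. Then $\|o\|,\|E\|\leq2R$. Since $\mathcal S'$ has width at least $2\gamma$ in every direction, $\|E^\top a\|\geq\gamma/n$ for every unit vector $a$. Round $(o,E)$ to a pair $(o',E')$ in a fixed grid, with both errors at most $\gamma/(4n)$ in norm. The logarithm of the number of pairs is $O(\log(2R/\gamma))$.

At a unit vector $a$, the support function of $\mathcal S'-o'$ lies between $\frac34\|E^\top a\|$ and $(n+\frac14)\|E^\top a\|$. Also, $\|E'^\top a\|$ lies between $\frac34\|E^\top a\|$ and $\frac54\|E^\top a\|$. Hence $E'$ is invertible, and $\mathcal Q=E'^{-1}(\mathcal S'-o')$ satisfies $\frac12\B\subseteq\mathcal Q\subseteq2n\B$.

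Choose $\mathcal Q_0$ within $\theta/4$ of $\mathcal Q$ from a fixed net given by Bronshtein's theorem for $2n\B$, and put $\mathcal Q'=\mathcal Q_0+\frac\theta4\B$. Then $\mathcal Q\subseteq\mathcal Q'\subseteq\mathcal Q+\frac\theta2\B\subseteq(1+\theta)\mathcal Q$, so $(1-\theta)\mathcal Q'\subseteq\mathcal Q$. The set $\mathcal K=o'+E'\mathcal Q'$ thus contains $\mathcal S'$ and satisfies $(1-\theta)\mathcal K+\theta o'\subseteq\mathcal S'$. Since $o'\in\mathcal S'$, we can take $z\in\mathcal S$ within $\gamma$ of $o'$.
\end{proof}

\section*{Appendix B -- Proof of Theorem \ref{thm:upper}}

\textit{1) Parameters:} Let $\eta\leq1$, and put
\[
\rho=\frac{\eta}{20b^5(b+2)},\quad\gamma=\frac{\rho}{8b},\quad k=\Big\lceil\frac{S_n(\eta)}{\log(1/\eta)}\Big\rceil,\quad\theta=\frac{\rho k}{2D},\quad R_0=b(b+2),\quad R=b(R_0+1).
\]
As $\eta\to0$, we have $k\to\infty$ and $\theta=\Theta\big((\eta/\log(1/\eta))^{2/(n+1)}\big)$. We may therefore assume that $k\geq\ell$ and $\theta<1$. Let $v=\mathcal J^*+\eta/4$ and $c=v+5b^5\rho(1+v)$. Then $c\leq\mathcal J^*+\eta/2\leq b+1$, and Assumption \ref{as:cost} gives
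\begin{equation}\label{eq:bdd}
d_t(x,u)\leq c\quad\Longrightarrow\quad\|x\|+\|u\|\leq R_0 .
\end{equation}

\textit{2) The compression:} Round each pair $(u,y)\in R\B\times R\B$ to a fixed grid of cardinality $\eta^{-O(1)}$, with error at most $\gamma/b$ in $u$ and $\gamma$ in $y$. A $\rho'$-trajectory for the original data is a $(\rho'+\gamma)$-trajectory for the rounded data, and conversely.

Put $\tau(t)=\max\{0,(\lfloor t/k\rfloor-1)k\}$. A value at time $t$ is either an absorbing symbol $*$, or a set $\mathcal K$ together with the rounded pairs $(u_{s-1},y_s)$ for $\tau(t)<s\leq t$. Initially, $\mathcal K=\mathcal X_0$. On receiving $(u_{t-1},y_t)$, the value becomes $*$ if either component has norm greater than $R$. Otherwise, the rounded pair is appended.

If $t\in\{2k,3k,\dots\}$, we then perform a \textit{refresh}. Let $\mathcal S$ be the set of midpoints $x_{t-k}$ of all $\gamma$-trajectories $x_{t-2k:t}$ for the stored data that start in $\mathcal K$. This set is compact and convex. If it is empty or not contained in $R\B$, the value becomes $*$. Otherwise, we replace $\mathcal K$ by the first member of $\mathfrak K$ that satisfies \eqref{eq:code} for some $z\in\mathcal S$, and discard the oldest $k$ pairs.

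This compression is recursive, and Lemma \ref{lem:code} gives
\[
\log|\hat\sigma|=O\big(\theta^{-(n-1)/2}+k\log(1/\eta)\big)=O(S_n(\eta)).
\]
For a value $\hat\pi_t\neq*$, let $\mathcal E(\hat\pi_t)$ be the set of endpoints of the $\gamma$-trajectories for the stored data that start in $\mathcal K$. Suppose that a feasible memory $m_t$ has this value. By induction over the refreshes, every $0$-trajectory for $m_t$ from $\mathcal X_0$ passes through $\mathcal K$ at time $\tau(t)$. Hence
\begin{equation}\label{eq:enclose}
\emptyset\neq P(m_t)\subseteq\mathcal E(\hat\pi_t).
\end{equation}
The same induction shows that a refresh along a feasible memory never produces an empty set $\mathcal S$.

\textit{3) Consistency:} Consider a spliced path from $m_0$ to time $t$ that satisfies the premise of \eqref{eq:cons}. We prove by induction on $s\leq t$ that
\begin{equation}\label{eq:claim}
\hat\pi_s\neq*\qquad\text{and}\qquad\mathcal E(\hat\pi_s)\subseteq\mathcal R_s^\rho .
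\end{equation}
This is clear for $s=0$. Suppose that it holds before time $s$.

We first exclude $*$. By \eqref{eq:enclose}, $\mathcal R^\rho_{s-1}$ is nonempty, so \eqref{eq:bdd} gives $\|u_{s-1}\|\leq R_0$. A $0$-trajectory of the witness for this step has $x_{s-1}\in\mathcal E(\hat\pi_{s-1})\subseteq\mathcal R^\rho_{s-1}$, and hence $x_s\in\mathcal R^\rho_s$. Therefore $\|x_s\|\leq R_0$ and $\|y_s\|\leq R$. If $s$ is a refresh time, then $\mathcal S$ is nonempty because the witness is feasible. Since $\tau(s-k)=s-2k$, we also have
\begin{equation}\label{eq:S}
\mathcal S\subseteq\mathcal E(\hat\pi_{s-k})\subseteq\mathcal R^\rho_{s-k}\subseteq R\B .
\end{equation}
Thus $\hat\pi_s\neq*$.

If $s$ is not a refresh time, each point of $\mathcal E(\hat\pi_s)$ is reached from $\mathcal E(\hat\pi_{s-1})$ by one step of a $2\gamma$-trajectory for the unrounded data. Since $2\gamma\leq\rho$, this gives \eqref{eq:claim}.

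If $s$ is a refresh time, let $\mathcal K$ be the new set and let $z$ be as in \eqref{eq:code}. Each $x_s\in\mathcal E(\hat\pi_s)$ ends a $\gamma$-trajectory $x_{s-k:s}$ from $\mathcal K$ for the last $k$ rounded pairs. By the definition of $\mathcal S$, the point $z$ starts a $\gamma$-trajectory for the same pairs. Lemma \ref{lem:blend} and \eqref{eq:code} give a $(\gamma+\theta D/k)$-trajectory to $x_s$ that starts within $2\gamma$ of $\mathcal S$. Moving its first point into $\mathcal S$ increases the tolerance by at most $2b\gamma$. Passing to the unrounded data adds $\gamma$. The total is at most $\theta D/k+4b\gamma=\rho$. By \eqref{eq:S}, $x_s\in\mathcal R^\rho_s$, which proves \eqref{eq:claim}.

By \eqref{eq:enclose} and \eqref{eq:claim}, $\hat e_t(\hat\pi_t,u_t)\leq c$. The compression is therefore $(0,\rho)$-consistent at $m_0$ for the level $c$. Theorem \ref{thm:consistent} gives $\hat V_0(\hat\sigma_0(m_0))\leq\mathcal J^*+\eta/2$. Lemma \ref{lem:sound} and Remark \ref{rem:tol}, with $\iota=\eta/2$, complete the proof. \hfill$\square$

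\section*{Appendix C -- Proof of Theorem \ref{thm:lower}}

The observations remove small caps from a convex set, as in the packing argument of Dudley \cite{Dud}. Each of the first $k$ observations writes $j$ bits in this way, and the agent must report these bits during the next $k$ steps. If an observation fails to write its bits, the agent can certify this and leave at no cost.

\textit{1) Points:} Let $\Delta>0$ be small, and let $\e_1,\dots,\e_n$ be the standard basis. By a volume argument, there is $c_n>0$ such that the spherical cap $\{\|x\|=1,\ x_n\geq1/\sqrt2\}$ contains at least $2c_n\Delta^{-(n-1)/2}$ points whose inner products with one another and with $\e_n$ are at most $1-\Delta$. Put
\[
j=\Big\lfloor\frac14\log\frac1{128\Delta}\Big\rfloor,\quad J=2^j,\quad k=\Big\lfloor\frac{c_n\Delta^{-(n-1)/2}}{j}\Big\rfloor,\quad\Gamma=\frac1{8J^2},\quad\mu=\frac{\Delta}{2+2\sqrt n},\quad T=2k .
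\]
For small $\Delta$, we have $J\geq4$, $k\geq1$, and $\Delta\leq\Gamma^2/2$. Identify each $\omega\in\{1,\dots,J\}$ with a string of bits $(\omega_1,\dots,\omega_j)$. We use three kinds of unit vectors in $\R^n$:
\begin{itemize}
\item \textit{data points} $\phi_{r,i,\beta}$, for $1\leq r\leq k$, $1\leq i\leq j$, and $\beta\in\{0,1\}$, which are distinct points of the above packing;
\item \textit{anchors} $\pm\e_1,\dots,\pm\e_n$;
\item \textit{markers} $\psi_\omega=\sin\big(\frac{\pi\omega}{4J}\big)\e_1-\cos\big(\frac{\pi\omega}{4J}\big)\e_n$, for $1\leq\omega\leq J$.
\end{itemize}
A data point has inner product at most $1-\Delta$ with every other vector in this list. A marker has inner product at most $\cos\frac{\pi}{4J}\leq1-\Gamma$ with every other vector in the list. Let $z_1,\dots,z_J\in\R^2$ be the vertices of a regular polygon on the unit circle. Their pairwise inner products are also at most $1-\Gamma$.

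\textit{2) The system:} An action is $u=(a,\varsigma)\in\R^n\times\R$, and we call $\varsigma$ the \textit{selector}. Let
\[
X_{t+1}=X_t+a_t+W_t,\qquad Y_t=(X_t,0)+N_t\in\R^n\times\R^2,\qquad\mathcal X_0=\B,\qquad\mathcal W_t=\conv\{\pm\e_i\}.
\]
For $r\leq k$, let $\mathcal S_{r,\omega}$ be the convex hull of the anchors, the marker $\psi_\omega$, and all data points except $\phi_{r,i,\omega_i}$, $1\leq i\leq j$. Put
\[
\mathcal N_r=\conv\bigcup_\omega\big((-\mathcal S_{r,\omega})\times\{z_\omega\}\big)\quad(1\leq r\leq k),\qquad\mathcal N_t=2\B\quad(t>k).
\]
Define $2n+1$ \textit{tests}. The sets $\mathcal T_1,\dots,\mathcal T_{2n}$ consist of one anchor each, and $\mathcal T_{2n+1}$ consists of all markers. The cost $d_t$ is the Euclidean distance to the set $\mathcal D_t$ of all pairs $(x,u)$ of norm at most $20n$ that satisfy one of the following conditions:
\begin{enumerate}
\item[(D1)] $\|x-5\e_1\|\leq3$;
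\item[(D2)] $t\leq k$, $a=-\e_n$, and $\varsigma=0$;
\item[(D3)] $t=k+r$ with $1\leq r\leq k$, $a=-\e_n$, and, for some $\omega$, $\varsigma=\omega/J$ and $\langle\phi_{r,i,\omega_i},x\rangle\leq1-\mu$ for all $i$;
\item[(D4)] $t\geq1$ and, for some test $\mathcal T_h$, $\varsigma=-h$ and $\langle\phi,x\rangle\leq1-\mu$ for all $\phi\in\mathcal T_h$.
\end{enumerate}
Each $\mathcal N_r$ contains the product of $\conv\{\pm\e_i\}$ and the polygon. Hence all sets $\mathcal W_t$ and $\mathcal N_t$ lie between $n^{-1/2}\B$ and $2\B$. With $K_t=-I$, the system is $(30n,1)$-regular.

\textit{3) The optimal cost is zero:} For an observation $y_t=(y^1,y^2)$, let $\mathcal F_t=\{x:y_t-(x,0)\in\mathcal N_t\}$. This set contains $X_t$ and lies in $y^1+2\B$. For $t\leq k$, it lies in $y^1+\B$. Call a test $\mathcal T_h$ \textit{available} if $\langle\phi,x\rangle\leq1-\mu$ for all $\phi\in\mathcal T_h$ and $x\in\mathcal F_t$. We claim that, if no test is available at a time $1\leq r\leq k$, then there is an $\omega$ with
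\begin{equation}\label{eq:written}
\langle\phi_{r,i,\omega_i},x\rangle\leq1-\mu\qquad\text{for all }i\text{ and all }x\in\mathcal F_r .
\end{equation}

Indeed, every $x\in\mathcal F_r$ has a representation
\[
x=y^1+\sum_{\omega'}\lambda_{\omega'}x_{\omega'},\qquad y^2=\sum_{\omega'}\lambda_{\omega'}z_{\omega'},\qquad x_{\omega'}\in\mathcal S_{r,\omega'},
\]
with convex weights $\lambda$. Since no anchor test is available, $\pm y^1_i>-\mu$ for each $i$, and so $\|y^1\|\leq\sqrt n\mu$. Since the marker test is not available, some $x\in\mathcal F_r$ and some $\omega$ satisfy
\[
1-\mu<\langle\psi_\omega,x\rangle\leq\sqrt n\mu+1-(1-\lambda_\omega)\Gamma .
\]
Thus $1-\lambda_\omega\leq\Delta/(2\Gamma)$, which gives $\langle z_\omega,y^2\rangle\geq1-\Delta/\Gamma$. Now let $x'\in\mathcal F_r$ be arbitrary, with weights $\lambda'$. We have $\langle z_\omega,y^2\rangle\leq1-(1-\lambda'_\omega)\Gamma$, so $1-\lambda'_\omega\leq\Delta/\Gamma^2\leq1/2$. Hence $\langle\phi_{r,i,\omega_i},x'\rangle\leq\sqrt n\mu+1-\Delta/2=1-\mu$, which proves \eqref{eq:written}.

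Consider the following strategy. Until a test becomes available, it applies $a_t=-\e_n$. It uses $\varsigma_t=0$ for $t\leq k$, and at time $k+r$ it uses $\varsigma=\omega/J$, with $\omega$ from \eqref{eq:written}. Every data point $\phi$ satisfies $\langle\phi,w-\e_n\rangle\leq0$ for all $w\in\mathcal W_t$. The inequalities \eqref{eq:written} therefore persist along the true trajectory, and (D2) or (D3) holds. When a test $\mathcal T_h$ first becomes available, the strategy selects $\varsigma_t=-h$ and $a_t=5\e_1-y^1$, so (D4) holds. Afterwards it keeps using $a_t=5\e_1-y^1$, with $\varsigma_t=0$, and (D1) holds at all later times.

It remains to check the norm restriction. If no test is available, then $|y^1_i|<2$ for each $i$, so $\|X_t\|\leq2\sqrt n+2$. At the first time that a test is available, $\|X_t\|\leq2\sqrt n+4$ and $\|a_t\|\leq2\sqrt n+11$. Later, $\|X_t\|\leq8$ and $\|a_t\|\leq5$. Since $|\varsigma_t|\leq2n+1$, all pairs have norm at most $20n$. Hence $\mathcal J^*=0$.

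\textit{4) A nearly optimal strategy stores $kj$ bits:} Suppose that
\begin{equation}\label{eq:small}
(2k+1)\eta<\mu,
\end{equation}
and consider a strategy of cost at most $\eta$. Fix a \textit{message} $(\omega^1,\dots,\omega^k)$. Put $\zeta_t=\sum_{s<t}(a_s+\e_n)$, and present the observations
\[
y_t=(\zeta_t,z_{\omega^t})\quad(1\leq t\leq k),\qquad y_t=0\quad(k<t\leq2k).
\]
Let $\mathcal L$ consist of the origin, the anchors, and the points $\phi_{r,i,1-\omega_i^r}$ for all $r,i$. Then $\mathcal L$ is contained in $\mathcal X_0$ and in every $\mathcal S_{r,\omega^r}$.

We show by induction that $\|a_t+\e_n\|\leq\eta$. Assume this before time $t$, so that $\|\zeta_s\|\leq2k\eta$ for $s\leq t$. For $x\in\mathcal L$, the sequence $x+\zeta_s$ is a $0$-trajectory for the presented data, with $w_s=\e_n$. The memory $m_t$ is thus feasible, and $P(m_t)\supseteq\zeta_t+\mathcal L$. For $t\geq1$, the set $P(m_t)$ also contains $\zeta_t+\psi_\omega$, where $\omega=\omega^t$ if $t\leq k$ and $\omega$ is arbitrary otherwise. This point is reached from $\zeta_{t-1}$ with the disturbance $\e_n+\psi_\omega$, which lies in $\mathcal W_{t-1}$ because $\sin\vartheta+1-\cos\vartheta\leq1$ for $0\leq\vartheta\leq\pi/4$.

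Each of these points, paired with $u_t$, is within $\eta$ of $\mathcal D_t$. The points have norm at most $1+2k\eta$, so they are farther than $\eta$ from the region (D1). The selector values in (D2)--(D4) are at least $1/J>2\eta$ apart, so the same selector value must serve all of the points. If $\phi$ is a unit vector, then \eqref{eq:small} gives
\begin{equation}\label{eq:violate}
\langle\phi,\zeta_t+\phi\rangle\geq1-2k\eta>1-\mu+\eta .
\end{equation}
Every test contains a vector $\phi$ for which $\zeta_t+\phi$ is one of our points, so \eqref{eq:violate} excludes (D4). Thus (D2) or (D3) applies, and $\|a_t+\e_n\|\leq\eta$. This completes the induction.

At time $k+r$, \eqref{eq:violate} also excludes every $\omega\neq\omega^r$ in (D3), because then $\phi_{r,i,\omega_i}\in\mathcal L$ for some $i$. The actions after time $k$ therefore determine the message. For a strategy based on a recursive compression, these actions are determined by $\hat\pi_k$, since all later observations are zero. Hence $\log|\hat\sigma|\geq kj$.

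\textit{5) Choice of $\Delta$:} Put $\Delta=\kappa_0(\eta/\log(1/\eta))^{2/(n+1)}$. As $\eta\to0$, we have $j\sim\log(1/\eta)/(2n+2)$ and
\[
\frac{(2k+1)\eta}{\mu}\longrightarrow8c_n(1+\sqrt n)(n+1)\,\kappa_0^{-(n+1)/2}.
\]
Choose $\kappa_0$, depending only on $n$, so that the limit is less than one. Then \eqref{eq:small} holds for small $\eta$, and $kj\sim c_n\kappa_0^{-(n-1)/2}S_n(\eta)$. This proves the theorem. \hfill$\square$

\begin{remark}
We finally justify the last claim of Remark \ref{rem:compare}. Use the same construction with $k=1$, $j=\lfloor c_n\Delta^{-(n-1)/2}\rfloor$, and $\Delta=2b^3\delta$, where $b=30n$ and $\delta$ is small. The system is still $(b,1)$-regular. Let $m^\omega$ be the memory with $u_0=(-\e_n,0)$ and $y_1=(0,z_\omega)$. Since $z_\omega$ is a vertex of the polygon, $P(m^\omega)\subseteq\mathcal S_{1,\omega}$. Also, $P(m^\omega)$ contains every $\phi_{1,i,1-\omega_i}$. These $2^j$ ranges are therefore at pairwise Hausdorff distance at least $\Delta>b^3\delta$. By Lemma \ref{lem:identify}, a compression satisfying \eqref{eq:C3}--\eqref{eq:C4} with error $\delta$ gives them distinct values, so $\log|\hat\sigma|\geq j$.
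\end{remark}

\end{document}
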